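# Sharp noise threshold for trapping at half-ordered states in equitable random networks of two-state units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excitatory two-state units with Arrhenius activation are studied at low noise on random networks with finitely many degrees. The network size $N$ tends to infinity at fixed, large degrees of order $k$. The question is how far the noise intensity $D$ can be lowered before long-lived states appear away from the stable mean-field states. A sharp answer is given for equitable random networks, where every node has exactly the mean-field number of neighbours in each population. It concerns half-ordered steady states, in which one population is half excited and the others are ordered. Such a state is unstable in mean-field theory, and one occurs in the tristable binary example of Christ, Sonnenschein and Schimansky-Geier. The critical intensity is of order $1/(\sqrt k\ln k)$, and its leading constant is determined. Above it, all mean residence times near the state are bounded in $N$. Below it, there are exponentially many disjoint traps with exponentially long residence times. Both statements hold for every waiting time distribution of finite mean in the excited state.

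## 1 Introduction

Units with a rest state and an excited state are among the simplest models of noisy excitable dynamics. With global excitatory coupling they become bistable [2]. Christ, Sonnenschein and Schimansky-Geier [1] placed such units on random binary networks. Within the heterogeneous mean-field approximation they found up to three stable states, which they followed down to vanishing noise. The present paper asks where this list of long-lived states stops being complete on the actual network.

Earlier rigorous work mostly concerns the Ising model on a random $d$-regular graph at inverse temperature $\beta$, which is a special case. Rapid ordering from biased initial conditions was proved by Gheissari, Sly and Sohn [3] and improved in [4,5]. At fixed magnetization, fast relaxation is known for $\beta<1/(8\sqrt{d-1})$ [6]. It is pointed out in [3] that, for a very small bias, one has to understand whether noise lets the dynamics escape from friendly bisections. These are balanced configurations in which the nodes agree with most of their neighbours.

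The largest possible margin of such bisections is governed by a constant $h_*\approx0.351$. It was predicted by Treves and Amit [7] and, for regular graphs, by Behrens et al. [8]. Building on [9], Dandi, Gamarnik and Zdeborová [10] obtained it for sparse Erdős–Rényi graphs, allowing a small positive fraction of exceptional nodes. Minzer, Sah and Sawhney [11] obtained it for $G(n,1/2)$ without exceptions. Both existence results rest on numerically checked hypotheses.

Here $h_*$ is shown to fix a threshold of the dynamics at positive noise. The theorem covers half-ordered states of equitable random networks of large degree. For the random regular Ising model it reads $\beta\sim\ln d/(4h_*\sqrt d)$. The proof needs friendly bisections of regular graphs with far fewer exceptions than in [10]. They are constructed with $o(N)$ exceptions and without a numerical hypothesis.

Several methods are borrowed. The escape estimate is a discrete relative of the commutator bound at a saddle in Witten's Morse theory [12]. Combining a second moment with concentration goes back to Frieze [13], and an entropy formulation for regular graphs is given in [14].

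Section 2 introduces the process, the network ensembles and the mean-field states. Section 3 states the threshold, describes the configurations that are stable at vanishing noise, and then treats escape and trapping at finite noise. The appendices contain the moment calculations and a Gaussian inequality.

## 2 Two-state processes on random networks

### 2.1 Rates and residence times

Let $A$ be the adjacency matrix of a simple undirected network. A configuration is $s\in\{0,1\}^N$, with $|s|=\sum_is_i$, and $n_i=(As)_i$ counts the excited neighbours of node $i$. As in [1], a resting unit is activated at rate $\gamma_0\exp[-(1-\sigma n_i/N)/D]$. It then stays excited for an independent positive time with distribution $w_1$ and mean $\tau$.

Throughout, $\gamma_0\tau=1$, as in the examples of [1], and $\tau$ is the unit of time. With the threshold $\theta=N/\sigma$, the activation rate becomes

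$$\gamma_i=e^{u_i},\qquad u_i=J(n_i-\theta),\qquad J=\frac1{\theta D}.$$

For every $w_1$ there is a stationary process whose configuration has the law

$$\pi(s)\propto\exp\!\big[J\big(\tfrac12s^{T}As-\theta|s|\big)\big].\tag{1}$$

This is the classical insensitivity property [15]. To check it, give the excited units independent residual times with density $z_1(t)=\int_t^\infty w_1$. Let $s_i=0$, and let $s'$ be $s$ with unit $i$ excited. The activation flux $\pi(s)\gamma_i(s)$ equals the relaxation flux $\pi(s')$. It inserts residual times with law $w_1=-z_1'$, which compensates their transport.

Write $\mathsf E$ for the average over $\pi$. Let $f^{i,0},f^{i,1}$ be the values of $f$ with $s_i$ set to $0,1$, and put

$$\nabla_if=f^{i,1}-f^{i,0},\qquad \mathcal E(f)=\sum_i\mathsf E\big[s_i(\nabla_if)^2\big].$$

For exponential $w_1$, this is the Dirichlet form of the reversible Markov process. For every $w_1$, the stationary flux out of a set $S$ of configurations is $\mathcal E(1_S)$. The mean residence time per visit is therefore

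$$T(S)=\pi(S)/\mathcal E(1_S).$$

The stationary process, conditioned to start in $S$, leaves it before time $t$ with probability at most $t/T(S)$.

A set $S$ is called a *trap* if $T(S)\ge e^{cN}$. A set $U$ is called *transient* if both of the following hold:

- $T(S)\le C$ for every nonempty $S\subseteq U$.
- For exponential $w_1$ and every initial configuration, the process has left $U$ by time $CN$ with probability at least $1-e^{-N}$.

The positive constants $c,C$ in these definitions may depend on $\theta$ and $D$. They do not depend on $N$, $w_1$ or the sampled network.

### 2.2 Network ensembles

There are $K$ populations $V_a$, with sizes $\nu_aN$ and degrees $k_a=\kappa_a\theta$. The positive rational numbers $\nu_a$ and $\kappa_1>\dots>\kappa_K$ are fixed. Binary networks have $K=2$. Put $\omega_a=\nu_ak_a/\langle k\rangle$.

The *uniform ensemble* is the uniform law on simple networks with these degrees. The *equitable ensemble* is the uniform law on those in which every node of $V_a$ has exactly $k_a\omega_b$ neighbours in $V_b$. Its networks have no degree correlations, and each population spans a uniform random regular graph. For $K=1$ the ensembles coincide.

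Only values with integer $k_a\omega_b$ and even $\nu_aN$ are considered. "With high probability" (whp) refers to $N\to\infty$ at fixed $\theta$ and $D$.

The heterogeneous mean-field approximation replaces $A$ by $\tilde A_{ij}=k_ik_j/(N\langle k\rangle)$. If $P_a(s)$ is the excited fraction of $V_a$, then $(\tilde As)_i=k_ir$ with $r=\sum_a\omega_aP_a$. The following estimates are standard.

**Lemma 1.** *There is $C_0\ge1$, independent of $\theta$, such that whp in either ensemble:*

*(a) $|x^T(A-\tilde A)y|\le C_0\sqrt{\theta N|y|}$ for all $x,y\in\{0,1\}^N$;*

*(b) for every $m\ge1$, any $m$ nodes span at most $C_0[\theta m^2/N+m\ln(eN/m)]$ edges.*

*Proof.* Generate the network by uniform pairings of half-edges, with one pairing per pair of populations in the equitable case. The result is simple with probability bounded below, so it suffices to treat the pairings [16].

For (a), the mean of $x^TAy$ is $x^T\tilde Ay+O(\theta)$. Expose the partners of the at most $k_1|y|$ half-edges of $y$. By switching two pairs, the martingale increments are at most $4$. Azuma's inequality bounds the failure probability by $2\exp[-C_0^2N/(128\kappa_1)]$. For large $C_0$ this can be summed over the $4^N$ choices of $x,y$.

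For (b), any $j$ prescribed pairs are present with probability at most $(C/(\theta N))^j$. Hence $m$ given nodes span at least $j$ edges with probability at most $(C'\theta m^2/(Nj))^j$. At the stated value of $j$ this is at most $(eN/m)^{-2m}$. Summing over all sets gives $o(1)$. ∎

Take for $x$ the set where $(A-\tilde A)y$ exceeds $t$, or the set where it is below $-t$. Applying (a) in both orders gives

$$\#\{i:|((A-\tilde A)y)_i|>t\}\le\min\Big\{\frac{2C_0^2\theta N}{t^2},\ \frac{2C_0\sqrt{\theta N|y|}}{t}\Big\}.\tag{2}$$

### 2.3 Mean-field states with vanishing noise

The stationary mean-field equations of [1] are $P_a=(1+e^{(1-\kappa_ar)/D})^{-1}$. Accordingly, at vanishing noise $P\in[0,1]^K$ is called a *steady state* if

$$P_a=1\ \text{ whenever }\kappa_ar>1,\qquad P_a=0\ \text{ whenever }\kappa_ar<1.$$

It is assumed throughout that

$$\kappa_a(\omega_1+\dots+\omega_j)\ne1\qquad\text{for all }a,j.\tag{3}$$

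The steady states of the form $(1,\dots,1,0,\dots,0)$ are then the stable ones. Every other steady state has exactly one population with $\kappa_ar=1$ and $0<P_a<1$, and is unstable.

Such a state is called *half-ordered* if $P_a=1/2$. Its *internal degree* is $d=k_a\omega_a$, and

$$\theta=k_a(\omega_1+\dots+\omega_{a-1})+d/2.\tag{4}$$

## 3 Random networks at low noise

### 3.1 The critical noise intensity

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$\psi(h)=\max_z\big[\ln\Phi(z)-\tfrac12(z+h)^2\big].$$

This function is concave and strictly decreasing. Define $h_*=0.3513\ldots$ by $\psi(h_*)=-\ln2$. For $\mathcal K\subseteq[0,1]^K$, write $U_{\mathcal K}=\{s:P(s)\in\mathcal K\}$.

**Theorem 1.** *Consider the equitable ensemble. Let $\mathcal K$ be compact and contain at least one steady state. Suppose that all steady states in $\mathcal K$ are half-ordered and lie in its interior relative to $[0,1]^K$. Let $d$ be the largest of their internal degrees, and put*

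$$\Lambda=\frac{h_*\sqrt d}{2\theta}.$$

*For each $\varepsilon\in(0,1)$ there are $D_0,\theta_0,c>0$ such that, for $\theta\ge\theta_0$ and $0<D\le D_0$, the following holds whp.*

*(i) If $D\ln(1/D)\ge(1+\varepsilon)\Lambda$, then $U_{\mathcal K}$ is transient.*

*(ii) If $D\ln(1/D)\le(1-\varepsilon)\Lambda$, then $U_{\mathcal K}$ contains at least $e^{cN}$ disjoint traps.*

Without the sharp constant, part (i) needs neither equitability nor half-ordering.

**Theorem 2.** *Consider either ensemble, and let $\mathcal K$ be compact and contain no stable steady state. There are $C,D_0,\theta_0$ such that $U_{\mathcal K}$ is whp transient if $\theta\ge\theta_0$, $D\le D_0$ and $D\ln(1/D)\ge C/\sqrt\theta$. Moreover, if $\mathcal K'$ is a neighbourhood of a stable steady state, then $U_{\mathcal K'}$ whp contains a trap for all large $\theta$ and all small $D$.*

Three examples illustrate Theorem 1.

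*The tristable example of* [1]. Figure 4c of [1] has $k_1=2k_2$, $\nu_1=0.34$ and effective coupling $\langle k^2\rangle/(\theta\langle k\rangle)=2$. This gives $\theta=k_2(\omega_1+\omega_2/2)$, so $(1,\frac12)$ is half-ordered. In the equitable ensemble it breaks up into traps at

$$D\ln\frac1D\sim\frac{h_*\sqrt{\omega_2}}{(1+\omega_1)\sqrt{k_2}}\approx\frac{0.164}{\sqrt{k_2}}.$$

*A threshold for the whole state space.* Let $k_1=3k_2$, $\nu_1=1/4$ and $\theta=3k_2/4$. The stable states are $(0,0)$, $(1,0)$ and $(1,1)$. Both unstable states, $(\frac12,0)$ and $(1,\frac12)$, are half-ordered. So $\mathcal K$ may be the complement of small open neighbourhoods of the three stable states. Traps outside these neighbourhoods appear at $D\ln(1/D)\sim h_*/\sqrt{2\theta}$.

*The Ising model.* For $K=1$ and $\theta=d/2$, the law (1) is the zero-field Ising model with $\beta=J/4$. The threshold is

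$$\beta_*=\frac{\ln d}{4h_*\sqrt d}\approx0.712\,\frac{\ln d}{\sqrt d}.$$

Heat-bath rates differ from the present ones by factors bounded in $N$, so the proofs also cover Glauber dynamics. For large $d$ and $C/d\le\beta\le(1-\varepsilon)\beta_*$, every initial configuration reaches absolute magnetization $1-\varepsilon$ in time $O(N)$. For $\beta\ge(1+\varepsilon)\beta_*$, some need exponential time.

The logarithm has a simple heuristic origin. A node whose input is at distance $\ell$ from the threshold is flipped with probability about $e^{-J\ell}$. The mean field amplifies its response by $J\theta=1/D$. A trap therefore needs $J\ell>\ln(1/D)$ at almost all nodes, and the largest available $\ell$ is $h_*\sqrt d/2$.

### 3.2 Configurations with vanishing noise

The *margin* of node $i$ is

$$M_i(s)=(2s_i-1)(n_i-\theta).$$

Flipping that node multiplies $\pi$ by $e^{-JM_i}$. The margins attainable inside a half-excited population are described by the next result, which is proved in Appendix A.

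**Proposition 1.** *Let $B$ be the adjacency matrix of a uniform random $d$-regular graph on $n$ nodes, with $n$ even.*

*(a) For $h>h_*$ there is $\delta>0$ such that, for every sufficiently large fixed $d$, the following holds whp. For all $t\in\mathbb R$ and all $x\in\{\pm1\}^n$ with $|\sum_ix_i|\le\delta n$, at least $\delta n$ nodes satisfy $x_i((Bx)_i-t)\le h\sqrt d$.*

*(b) For $h<h_*$ there is $c>0$ such that, for every sufficiently large fixed $d$, the following holds whp. At least $e^{cn}$ vectors $x\in\{\pm1\}^n$ with $\sum_ix_i=0$ satisfy $x_i(Bx)_i\ge h\sqrt d$ at all but $o(n)$ nodes.*

### 3.3 Escape with finite noise

From now on the network satisfies Lemma 1 and $N$ is large.

**Lemma 2.** *Fix $\varepsilon,\delta\in(0,1)$. There are $D_0,\theta_0$ such that the following holds for $\theta\ge\theta_0$ and $1/\theta\le D\le D_0$. If every $s\in U$ has at least $\delta N$ nodes with $M_i\le(1-\varepsilon)\theta D\ln(1/D)$, then $U$ is transient.*

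*Proof.* It suffices to show that

$$\mathcal E(f)\ge c>0\quad\text{for all }f\text{ supported in }U\text{ with }\mathsf Ef^2=1.\tag{5}$$

Indeed, $f\propto1_S$ gives $T(S)\le1/c$. In the Markov case, (5) bounds the probability of staying in $U$ from $s$ until time $t$ by $\pi(s)^{-1/2}e^{-ct}$, and $\pi(s)\ge e^{-O(N)}$.

Constants in $O(\cdot)$ may depend on $\theta$ and $D$ in this proof. One may assume $\mathcal E(f)\le1$. Single-site conditional probabilities are bounded away from $0$ and $1$, so

$$\sum_i\|\nabla_if\|=O\big(\sqrt{N\mathcal E(f)}\big),\qquad \|g^{i,0}\|+\|g^{i,1}\|=O(\|g\|)\tag{6}$$

for every $g$, with norms in $L^2(\pi)$.

Let the $Z_i$ be uniformly bounded, and let $\bar Z_i$ be the conditional mean of $Z_i$ given all states except $s_i$. Then $\mathsf E[(f^{i,0})^2(Z_i-\bar Z_i)]=0$. Subtracting this and using (6) yields

$$\sum_i\mathsf E[f^2Z_i]=\sum_i\mathsf E[f^2\bar Z_i]+O(\sqrt N).\tag{7}$$

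*Step 1: many nodes are near threshold.* Put $L=(1-\varepsilon)\ln(1/D)$ and $R=\frac\varepsilon2\ln(1/D)$. Let $y(s)$ be the indicator vector of the nodes with $|u_i|\le L$.

By hypothesis, $\delta N$ nodes have $JM_i\le L$. Each of them has either $y_i=1$ or $JM_i<-L$. The second event has conditional probability at most $e^{-L}$. For small $D_0$, (7) therefore gives

$$\mathsf E[f^2|y|]\ge\delta N/2.\tag{8}$$

*Step 2: a commutator inequality.* Let $b_i$ equal $1$ for $|u_i|\le L$ and $0$ for $|u_i|\ge L+R$, with linear interpolation in between. Define

$$\zeta_i=e^{-JM_i},\qquad \xi_i=(2s_i-1)(1+\zeta_i),\qquad X=\sum_ib_i\xi_i,\qquad Y=\sum_ib_i\nabla_iX.$$

The number $1+\zeta_i$ is the reciprocal of the conditional probability of the current value of $s_i$. Hence $\bar\zeta_i=1$ and $\mathsf E[b_i\xi_ig]=\mathsf E[b_i\nabla_ig]$ for every $g$. Take $g=Xf^2$ and use

$$\nabla_i(Xf^2)=f^{i,0}f^{i,1}\nabla_iX+\big[(Xf)^{i,0}+(Xf)^{i,1}\big]\nabla_if.$$

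Here $\nabla_iX=O(1)$ and $|f^{i,0}f^{i,1}-f^2|\le|f||\nabla_if|$. By (6),

$$\|Xf\|^2\le\mathsf E[f^2Y]+O(\sqrt N)+O\big(\sqrt{N\mathcal E(f)}\big)\|Xf\|.$$

Completing the square gives

$$-\mathsf E[f^2Y]\le O(\sqrt N)+O(N\mathcal E(f)).\tag{9}$$

*Step 3: the sign of $Y$.* One has

$$Y=\sum_ib_i^2(2+e^{u_i}+e^{-u_i})+\sum_{i,j}A_{ij}\,b_i\nabla_i(b_j\xi_j).$$

The first sum is at most $4e^{L+R}N=4D^{\varepsilon/2-1}N$.

For adjacent $i,j$, exciting $i$ raises $u_j$ by $J\le1$. This changes $\zeta_j$ by a factor of at most $e$, and $b_j$ by at most $J/R$. Since $\partial\xi_j/\partial u_j=-\zeta_j$, the product rule gives

$$b_i\nabla_i(b_j\xi_j)\le-\frac Je\,b_ib_j\zeta_j+\frac{eJ}R(1+\zeta_j).$$

Now average over $s_j$. The factor $b_j$ does not depend on $s_j$, and $b_i$ varies by at most $J/R$. The conditional mean is thus at most $-Jy_iy_j/3+6J/R$.

By Lemma 1(a),

$$y^TAy\ge\frac{\kappa_K^2\theta|y|^2}{\kappa_1N}-C_0\sqrt\theta\,N.$$

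Combining this with (7), (8), Jensen's inequality and $J\theta=1/D$ gives

$$\frac DN\,\mathsf E[f^2Y]\le4D^{\varepsilon/2}+\frac{6\kappa_1}R+\frac{C_0}{\sqrt\theta}-\frac{\kappa_K^2\delta^2}{12\kappa_1}+o(1).$$

For small $D_0$ and large $\theta_0$, the right side is below a negative constant. Then (9) implies (5). ∎

In both applications below, $D\ln(1/D)$ is at least a constant times $\theta^{-1/2}$. This ensures $D\ge1/\theta$ for large $\theta$.

*Proof of Theorem 1(i).* Choose $h>h_*$ and $\varepsilon'>0$ with $h+2\varepsilon'\le(1-\varepsilon')(1+\varepsilon)h_*$. By Lemma 2, it suffices to find in every $s\in U_{\mathcal K}$ a positive fraction of nodes with $M_i\le(h/2+\varepsilon')\sqrt d$. The fraction must be independent of $\theta$.

First let $P(s)$ be within $\eta$, in the maximum norm, of a half-ordered state in $\mathcal K$. Let $V_a$ be its half-excited population. Let $B$ be the adjacency matrix inside $V_a$, and put $x_i=2s_i-1$ there.

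Let $\tilde s$ agree with $s$ on $V_a$ and take the ordered values elsewhere. On $V_a$ the vector $\tilde A(s-\tilde s)$ is a constant, say $-t/2$. Equitability and (4) give

$$M_i(s)=\tfrac12x_i\big((Bx)_i-t\big)+x_i\big((A-\tilde A)(s-\tilde s)\big)_i,\qquad i\in V_a.$$

By Proposition 1(a), the first term is at most $h\sqrt d/2$ at $\delta|V_a|$ nodes, provided $2\eta\le\delta$. The vector $s-\tilde s$ is a difference of two indicator vectors of size at most $\eta N$. By (2), the second term exceeds $\varepsilon'\sqrt d$ at no more than $C\sqrt\eta N/\varepsilon'$ nodes, with $C$ independent of $\theta$. Fixing $\eta$ small leaves $\delta|V_a|/2$ suitable nodes.

The rest of $\mathcal K$ lies in a compact set without steady states. So there is $c'>0$ such that each of its points has a population $b$ with

$$\min(\kappa_br-1,\,1-P_b)\ge c'\qquad\text{or}\qquad\min(1-\kappa_br,\,P_b)\ge c'.$$

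By (2), at least $c'\nu_bN-2C_0^2N/(c'^2\theta)$ nodes then have $M_i\le0$. ∎

*Proof of the first part of Theorem 2.* On $\mathcal K$, the fraction of nodes with $(2s_i-1)(k_ir-\theta)\le0$ is at least some $2\delta>0$. Otherwise a sequence in $\mathcal K$ would converge to an ordered steady state, which is stable by (3).

By (2), all but $\delta N$ nodes have $|n_i-k_ir|\le C_0\sqrt{2\theta/\delta}$. So Lemma 2 applies with $\varepsilon=1/2$ and $C=2C_0\sqrt{2/\delta}$. ∎

### 3.4 Trapping with finite noise

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and $c_0>0$, and let $\theta$ be large. For $c_0\sqrt\theta\le\ell\le\theta$, put $\varrho=\varepsilon\ell/(8C_0\theta)$ and $m=\lfloor\varrho N\rfloor$. Suppose that*

$$(1-\varepsilon)J\ell>\ln(e/\varrho).\tag{10}$$

*If $M_i(s^*)\ge\ell$ outside a set $I$ of at most $m$ nodes, then there is a trap within Hamming distance $2m$ of $s^*$.*

*Proof.* Since $\ln(e/\varrho)=O(\ln\theta)$, Lemma 1(b) shows that any $2m$ nodes span at most $\varepsilon\ell m$ edges.

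Let $S$ consist of the configurations that differ from $s^*$ at no more than $m$ nodes outside $I$. It can be left only from an $s$ for which the set $F$ of these nodes has size exactly $m$. Let $\tilde s\in S$ be $s$ with $F$ restored to its values in $s^*$.

For $i\in F$, the margin $M_i(\tilde s)$ is at least $\ell$ minus the number of neighbours of $i$ in $I$. Writing $e(\cdot)$ for the number of spanned edges, (1) gives

$$\ln\frac{\pi(s)}{\pi(\tilde s)}\le-J\Big[\sum_{i\in F}M_i(\tilde s)-e(F)\Big]\le-J\big[\ell m-e(F\cup I)\big]\le-(1-\varepsilon)J\ell m.$$

Each $\tilde s$ arises from at most $(eN/m)^m$ configurations $s$, and the rates are bounded in $N$. Hence

$$1/T(S)\le O(N)\,(eN/m)^me^{-(1-\varepsilon)J\ell m}.$$

This is exponentially small by (10). ∎

*Proof of Theorem 1(ii).* Take $h=(1-\varepsilon/4)h_*$ and $\ell=h\sqrt d/2$. Lemma 3 will be applied with $\varepsilon/4$ in place of $\varepsilon$. The hypothesis on $D$ gives

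$$(1-\varepsilon/4)J\ell\ge(1+\varepsilon/2)\ln(1/D)\ge(1+\varepsilon/2)\tfrac12\ln\theta-O(1).$$

Since $\ln(e/\varrho)=\frac12\ln\theta+O(1)$, condition (10) holds for large $\theta$.

Consider a half-ordered state in $\mathcal K$ with internal degree $d$ and half-excited population $V_a$. Each $x$ from Proposition 1(b) defines a configuration $s^*$, equal to $(1+x)/2$ on $V_a$ and ordered elsewhere. By (4), all but $o(N)$ nodes of $V_a$ have margin at least $\ell$.

In the other populations $|k_ir-\theta|$ is of order $\theta$. By (2), only $O(N/\theta)$ of their nodes have margin below $\ell$. The number $m$ is of order $N/\sqrt\theta$, so Lemma 3 gives a trap around each $s^*$. It lies in $U_{\mathcal K}$ for large $\theta$.

A Hamming ball of radius $4m$ contains $\exp[O(\theta^{-1/2}\ln\theta)N]$ points, whereas the constant $c$ in Proposition 1(b) does not depend on $d$. A greedy selection therefore yields exponentially many centres at mutual distances greater than $4m$. Their traps are disjoint. ∎

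*Proof of the second part of Theorem 2.* Let $s^*$ be the ordered configuration of a stable state. By (2), all but $O(N/\theta)$ of its margins are at least $\ell=c_0\theta$, for a small constant $c_0$. Then $J\ell=c_0/D$, while $\varrho$ is a constant that can be taken arbitrarily small. So (10) holds for small $D$. ∎

## 4 Conclusion

For large degrees of order $k$ and small noise, no traps exist away from the stable mean-field states until $D$ reaches the order $1/(\sqrt k\ln k)$. For half-ordered states of equitable networks this order is attained, and the transition lies at $D\ln(1/D)\sim h_*\sqrt d/(2\theta)$. Below it, the equitable version of the tristable network of [1] has exponentially many long-lived states. The shape of the waiting time distribution has no influence on this threshold.

The result is asymptotic in the degree, and no error bound is given at the degrees simulated in [1]. It is not claimed that typical initial conditions find the traps. A matching trapping result remains open for unstable states with $P_a\ne1/2$ and for the uniform ensemble with $K\ge2$. In the latter, the fluctuating composition of the neighbourhoods acts as a random field.

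## Appendix A: Proof of Proposition 1

It again suffices to work with a uniform pairing. Entropy is denoted by $H$ and relative entropy by $\mathrm{KL}$.

### A.1 A counting bound

Colour the nodes with finitely many colours. The *word* of a node lists the colours across its $d$ half-edges. A node of colour $\alpha$ receives a weight $W_\alpha\ge0$ depending on its word, and a colouring receives the product of these weights.

A *type* consists of the colour frequencies $p$ and the word distributions $\mu_\alpha$ of the colour classes. Let $\bar\mu_\alpha$ be the average one-letter marginal of $\mu_\alpha$. A type is admissible if $p(\alpha)\bar\mu_\alpha(\alpha')$ is symmetric and the corresponding node and edge counts are integers. There are polynomially many types.

Up to polynomial factors, an admissible type has $\exp n[H(p)+\sum_\alpha p(\alpha)H(\mu_\alpha)]$ assignments of colours and words. The pairing is consistent with a given assignment with probability $\exp[-\frac{nd}2H(p\bar\mu)]$. The expected total weight of the type therefore has the exponential rate

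$$H(p)+\sum_\alpha p(\alpha)\Big[\mathbb E_{\mu_\alpha}\ln W_\alpha+\frac d2\mathrm{KL}(\bar\mu_\alpha\|p)-\mathrm{KL}(\mu_\alpha\|p^{\otimes d})\Big].\tag{11}$$

Choose the probability vector $\rho\propto\sqrt{\bar\mu_\alpha p}$. The bracket then equals

$$\mathbb E_{\mu_\alpha}\ln W_\alpha-\mathrm{KL}(\mu_\alpha\|\rho^{\otimes d})-\frac d2\ln\sum\frac{\rho^2}p.$$

By the Gibbs variational principle, it is at most $\ln\mathcal N_\alpha$, where

$$\mathcal N_\alpha=\max_\rho\frac{\mathbb E_{\rho^{\otimes d}}W_\alpha}{(\sum\rho^2/p)^{d/2}}.\tag{12}$$

### A.2 Proof of (a)

Use the colours $\pm1$. Give node $i$ the weight $\lambda+1\{x_i((Bx)_i-t)>h\sqrt d\}$, where $0<\lambda<1$. Let $p$ have mean $m_0$ and variance $\varsigma^2=1-m_0^2$, with $|m_0|\le\delta\le1/2$. Put $t'=(t-dm_0)/(\varsigma\sqrt d)$.

If $\rho$ has mean $m_0+v\varsigma/\sqrt d$, the denominator in (12) is $(1+v^2/d)^{d/2}\ge1+v^2/2$. So values of $|v|$ above a constant depending on $\lambda$ contribute at most $2\lambda$. For bounded $v$, the Berry–Esseen theorem applies uniformly in $t$ and $p$. Since $h/\varsigma\ge h$, for large $d$ one obtains

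$$\mathcal N_\pm\le e^{\psi(h\pm t')}+2\lambda.$$

By concavity of $\psi$, it follows that $\mathcal N_+\mathcal N_-\le e^{2\psi(h)}+8\lambda$. Fix $\lambda$ so that this is less than $1/4$. Also $\lambda\le\mathcal N_\pm\le2$.

A vector violating (a) has weight at least $\lambda^{\delta n}$. By Markov's inequality, the probability that one exists has exponential rate at most

$$\ln2+\tfrac12\ln\big(e^{2\psi(h)}+8\lambda\big)+2\delta\ln(2/\lambda).$$

This is negative for small $\delta$. Only $O(d)$ values of $t$ give different conditions, so a union bound completes the proof. ∎

### A.3 Proof of (b)

It suffices to treat $h$ slightly below $h_*$. Then $\Sigma=\ln2+\psi(h)>0$. Let $Z$ count the balanced $x$ with $x_i(Bx)_i\ge h\sqrt d$ at every node. Neighbour colours will be recorded after multiplication by the colour of the central node.

*First moment.* Let $y_1,\dots,y_d$ be independent uniform signs, $\bar y=d^{-1/2}\sum_jy_j$, and $f_b=e^{b\bar y}1\{\bar y\ge h\}$. Writing $\rho(y)\propto e^{by/\sqrt d}$, the logarithm of (12) is

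$$\psi_d=\max_b\big[\ln\mathbb Ef_b-\tfrac12\ln\mathbb Ee^{2b\bar y}\big].$$

The denominator in (12) keeps the maximizer $b_d$ bounded. By the central limit theorem, $\psi_d\to\max_b[\ln\Phi(b-h)-b^2/2]=\psi(h)$.

Stationarity at $b_d$ says that the word distribution $\mu\propto f_{b_d}$ has the marginal

$$\bar\mu(y)\propto e^{2b_dy/\sqrt d}.\tag{13}$$

Thus $\rho\propto\sqrt{\bar\mu p}$, and the bound (12) is attained. Using $\mu$ for both colours gives a symmetric type, which can be rounded to admissible ones. Hence

$$\mathbb EZ=e^{n\Sigma_d+o(n)},\qquad\Sigma_d=\ln2+\psi_d\to\Sigma.$$

*Second moment.* Two balanced vectors with overlap $q$ have colour frequencies $p_q(y,y')=(1+qyy')/4$. Relative to the central node, the reference law is $p_q$ if its two signs agree and $p_{-q}$ otherwise.

Let $\Psi_d(q)$ be the logarithm of (12) for $p_q$ and $W=1\{\bar y\ge h,\ \bar y'\ge h\}$. With $H_2$ the binary entropy, the rate (11) is at most

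$$F_d(q)=\ln2+H_2\Big(\frac{1+q}2\Big)+\frac{1+q}2\Psi_d(q)+\frac{1-q}2\Psi_d(-q).\tag{14}$$

It will be shown that $F_d\le2\Sigma_d$ holds exactly for large $d$.

Let $q$ range over a compact subset of $(-1,1)$. Comparison with $\rho=p_q$ shows that a maximizer in (12) has $\sum\rho^2/p_q=1+O(1/d)$. It can therefore be written as $\rho\propto p_qe^{b\cdot\chi/\sqrt d}$, where $\chi=(y,y',yy'-q)$ and $b\in\mathbb R^3$ is bounded. With $\bar\chi=d^{-1/2}\sum_j\chi_j$, the function to be maximized is

$$G_d(q,b)=\ln\mathbb E_q\big[We^{b\cdot\bar\chi}\big]-\tfrac12\ln\mathbb E_q\big[e^{2b\cdot\bar\chi}\big].$$

These functions converge locally uniformly together with all derivatives. To see this, put $q'=\tanh(\operatorname{artanh}q+b_3/\sqrt d)$. The Walsh expansion gives

$$\mathbb E_q\big[We^{b\cdot\bar\chi}\big]=\mathbb E_q\big[e^{b_3\bar\chi_3}\big]\sum_{I\subseteq[d]}(q')^{|I|}\hat f_{b_1}(I)\hat f_{b_2}(I).$$

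For complex $|q'|<1$ and complex $b_1,b_2$, the sum is analytic and bounded by $\|f_{b_1}\|_2\|f_{b_2}\|_2\le e^{|b_1|^2+|b_2|^2}$. The two moment generating functions are also analytic and locally bounded uniformly in $d$. All three converge for real arguments by the central limit theorem. Vitali's theorem gives the claim.

Let $g$ be a standard Gaussian pair with correlation $q$ and covariance matrix $Q$, and put $b'=(b_1,b_2)$. The limit of $G_d$ is

$$\ln\mathbb P\big(g+Qb'\ge(h,h)\big)-\tfrac12b'^TQb'-\tfrac12(1-q^2)b_3^2.$$

It is strongly concave in $b$ by Prékopa's theorem [17]. So for large $d$, the function $G_d(q,\cdot)$ has a unique critical point in a fixed large ball, and this is its maximizer.

By the implicit function theorem, $\Psi_d\to\Psi$ locally in $C^2$. By symmetry the limiting maximizer has $b_1=b_2$ and $b_3=0$, so

$$\Psi(q)=\max_z\Big[\ln\Phi_q(z)-\frac{(z+h)^2}{1+q}\Big],\qquad\Phi_q(z)=\mathbb P(g_1\le z,\ g_2\le z).\tag{15}$$

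At $q=0$, the point $(b_d,b_d,0)$ is critical. The first two derivatives vanish by factorization. The third is $\sqrt d$ times the difference of the squared means of the two laws in (13), and these laws coincide. Thus $\Psi_d(0)=2\psi_d$ and $F_d(0)=2\Sigma_d$.

Let $F$ be (14) with $\Psi$ in place of $\Psi_d$. Appendix B proves that $F''(0)<0$ and that $F(q)<F(0)$ for $0<|q|<1$. Each $F_d$ is even. The $C^2$ convergence therefore gives $F_d(q)\le F_d(0)$ on any fixed interval $|q|\le q_0<1$, for large $d$.

Dropping the second constraint and passing to the first marginal of $\rho$ shows that $\Psi_d\le\psi_d$ everywhere. Hence $F_d(q)\le\Sigma_d+H_2((1+q)/2)$. For $q_0$ close to $1$, this is at most $2\Sigma_d$ when $|q|>q_0$. Altogether, $\mathbb EZ^2\le(\mathbb EZ)^2e^{o(n)}$.

*Concentration.* By the Paley–Zygmund inequality, the set $\mathcal G$ of pairings with $Z\ge\frac12\mathbb EZ$ has probability at least $e^{-o(n)}$. Let $\Delta$ be the least number of pairs in which a pairing differs from a member of $\mathcal G$. A switching changes $\Delta$ by at most $2$, so Azuma's inequality gives

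$$\mathbb P(|\Delta-\mathbb E\Delta|\ge t)\le2e^{-t^2/(4dn)}.$$

Taking $t=\mathbb E\Delta$ shows that $\mathbb E\Delta=o(n)$, and hence $\Delta=o(n)$ whp. Every vector counted by $Z$ in the nearest member of $\mathcal G$ satisfies the required inequality at all but $2\Delta$ nodes. This proves (b) with $c=\Sigma/2$. ∎

## Appendix B: The Gaussian inequality

An inequality for the same function is the central part of Assumption 1.5 in [11], where it is checked by computer. The version needed here can be proved by hand.

Let $z_0$ be the maximizer in $\psi(h)$, and put $a=z_0+h=\varphi(z_0)/\Phi(z_0)$. The quantity $\Sigma=\ln(2\Phi(z_0))-a^2/2$ is about $-0.0003$ at $z_0=0.278$ and about $0.0007$ at $z_0=0.279$. So for $h$ slightly below $h_*$,

$$0.278<z_0<0.279,\quad0.629<a<0.630,\quad0.35<h<0.352,\quad\Sigma>0.$$

In particular, $0.395<a^2<0.397$ and $z_0^2<0.078$. Define

$$\Gamma(q)=(1+q)\big[\Psi(q)-2\psi(h)-\ln(1+q)\big].$$

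Then $2[F(q)-F(0)]=\Gamma(q)+\Gamma(-q)$ and $\Gamma(1)=-2\Sigma<0$. The properties of $F$ used in Appendix A follow from the next lemma.

**Lemma 4.** *The sum $\Gamma(q)+\Gamma(-q)$ is at most $-q^2/100$ for $0\le q\le\frac12$, and at most $-(1-q)/100$ for $\frac12\le q<1$.*

*Proof.* The function $\Phi_q$ is log-concave in $z$ and satisfies the classical identities

$$\partial_q\Phi_q(z)=\frac{e^{-z^2/(1+q)}}{2\pi\sqrt{1-q^2}},\qquad\partial_z\Phi_q(z)=2\varphi(z)\Phi\Big(z\sqrt{\tfrac{1-q}{1+q}}\Big),\qquad\Phi_q(0)=\frac{\arccos(-q)}{2\pi}.$$

*Step 1: small overlap.* Put

$$X(q)=\frac{\Phi_q(z_0)}{\Phi(z_0)^2}=1+a^2\int_0^q\frac{e^{z_0^2v/(1+v)}}{\sqrt{1-v^2}}\,dv,\qquad Y(q)=\frac{1+q}{\Phi(z_0)}\,\Phi\Big(z_0\sqrt{\tfrac{1-q}{1+q}}\Big).$$

Replacing $\ln\Phi_q$ in (15) by its tangent at $z_0$ gives

$$\Gamma(q)\le(1+q)\ln\frac{X(q)}{1+q}+a^2q+a^2\Big(\frac{Y(q)}{X(q)}-1\Big)^2.\tag{16}$$

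Let $0\le q\le\frac12$, and write $X_\pm=X(\pm q)$ and $Y_\pm=Y(\pm q)$. One has $q\le\arcsin q\le\pi q/3$. For $0\le v\le\frac12$ the exponential in the integrand is at most $e^{z_0^2/3}$, and the integrand at $-v$ is at least $e^{v^2/2-2z_0^2v}\ge e^{-2z_0^4}$. Therefore

$$1+0.395q\le X_+\le1+0.427q,\qquad1-0.416q\le X_-\le1-0.39q.$$

The exponents at $v$ and $-v$ differ by $2z_0^2v/(1-v^2)$, so

$$X_++X_--2\le2a^2z_0^2e^{z_0^2/3}\big[(1-q^2)^{-1/2}-1\big]\le0.04q^2.$$

By the mean value theorem,

$$Y_\pm=1\pm q-c_\pm\big(\pm q+1-\sqrt{1-q^2}\big),\qquad c_\pm=az_0e^{(z_0^2-\xi_\pm^2)/2},$$

with $0\le\xi_+\le z_0\le\xi_-\le\sqrt3z_0$. Thus $c_+\in[0.174,0.19]$ and $c_-\in[0.16,0.176]$. Since $0\le1-\sqrt{1-q^2}\le0.268q$,

$$1+0.75q\le Y_+\le1+0.826q,\qquad1-0.883q\le Y_-\le1-0.82q.$$

It follows that $|Y_+/X_+-1|\le0.431q$ and $|Y_-/X_--1|\le0.613q$.

For positive $u$ and $X$,

$$u\ln(X/u)\le X-u-\frac{(X-u)^2}{2\max(u,X)}.$$

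Apply this with $u=1\pm q$, and add the bounds (16) at $q$ and $-q$:

$$\Gamma(q)+\Gamma(-q)\le\Big[0.04-\frac{0.573^2}3-\frac{0.584^2}2+0.397\,(0.431^2+0.613^2)\Big]q^2\le-\frac{q^2}{100}.$$

Inequality (16) also gives

$$\Gamma(\tfrac12)\le\tfrac32\ln0.809+0.1985+0.397\cdot0.2155^2<-0.1.\tag{17}$$

*Step 2: $\Gamma$ is convex on $[\frac12,1]$.* Write $q=\cos t$ with $0\le t\le\pi/3$. At $z=0$ the slope of $\ln\Phi_q$ is $\sqrt{2\pi}/(\pi-t)$, which exceeds $2h/(1+q)$. So the maximizer in (15) is positive. By log-concavity it satisfies

$$z+h\le\sqrt{\frac\pi2}\,\frac{1+\cos t}{\pi-t}\le0.725\sqrt{\frac\pi2}<0.91.$$

The maximum may thus be restricted to $0\le z\le0.56$. It suffices to show that $(1+q)\ln[\Phi_q(z)/(1+q)]$ is convex in $q$ for each such $z$.

For $q<1$ put $g=\partial_q\ln\Phi_q(z)$. The second derivative in question is at least

$$(1+q)\Big[\frac{gq}{1-q^2}-\Big(g-\frac1{1+q}\Big)^2\Big].\tag{18}$$

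From $\Phi_q(z)\ge\Phi_q(0)$ one obtains $g\le1/((\pi-t)\sin t)\le q/(1-q^2)$. So (18) is nonnegative if $g\ge1/(1+q)$.

On the other hand, $\Phi_q(z)\le\Phi(z)-te^{-2z^2/3}/(2\pi)$ gives

$$1/g\le\big(2\pi\Phi(z)e^{2z^2/3}-t\big)\sin t\le(5.52-t)\sin t\le3.88.$$

Thus $g\ge0.257$. If $g<1/(1+q)$, the bracket in (18) is at least $\frac23\cdot0.257-(\frac23-0.257)^2>0$.

Convexity, (17) and $\Gamma(1)<0$ now imply

$$\Gamma(q)\le-0.2\,(1-q),\qquad\tfrac12\le q\le1.\tag{19}$$

*Step 3: large negative overlap.* Let $q=\cos t\in[\frac12,1)$ and $v=2(1-q)/t^2\in[9/\pi^2,1]$. The tangent to $\ln\Phi_{-q}$ at $z=0$ gives

$$\Psi(-q)\le\ln\frac t{2\pi}-\frac{\sqrt{2\pi}\,h}t+\frac{\pi v}4.$$

Since $-2\psi(h)<\ln4$,

$$\frac{\Gamma(-q)}{1-q}\le\ln\frac4\pi+\Big(\frac{\pi v}4-\ln v\Big)-\Big(\ln t+\frac{\sqrt{2\pi}\,h}t\Big).$$

The first bracket decreases in $v$ and is at most $0.809$. The second is at least $1+\ln(\sqrt{2\pi}\,h)\ge0.869$. As $\ln(4/\pi)<0.242$, it follows that $\Gamma(-q)\le0.19\,(1-q)$. Adding (19) completes the proof. ∎
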